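# Optimal Dimension-Independent Orders of Convergence for Semi-Infinite Optimization with Frozen Maximizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic methods for semi-infinite programs that locate the local maximizers of each constraint exactly, and then evaluate two derivatives in the design variables with these maximizers held fixed. We ask what order of convergence such methods can guarantee at nondegenerate solutions, independently of the numbers of variables and constraints. For an interval of indices and $C^4$ data, the answer is $\tau=1.839\ldots$, the real root of $t^3=t^2+t+1$. A recursive quadratic programming algorithm that uses three iterates attains this order. No method of the class guarantees more, even with unlimited memory on convex analytic problems. For a $d$-dimensional box of indices and $C^3$ data, the answer is the positive root $\sigma_d$ of $t^{d+1}=t^d+1$. For analytic data it lies between $\sigma_d$ and $\sigma_{d-1}$.

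**Keywords:** semi-infinite programming, recursive quadratic programming, order of convergence, oracle complexity.

## 1. Introduction.

A constraint of the form $\phi(x,\omega)\le 0$ for all $\omega\in\Omega$ is commonly treated by finding the local maximizers of $\phi(x,\cdot)$ and differentiating in $x$ as if they did not move. This yields the correct gradients, and it requires no sensitivity analysis of the inner maximization.

Polak and Tits [1] built a recursive quadratic programming algorithm on this principle. They sought quadratic convergence from subproblems of bounded size, and they closed by discussing how much derivative information could be spared. However, the Hessian used in their memorandum omits a term caused by the motion of the maximizer. Example 2.1 below shows that their local algorithm, as stated there, can converge only linearly or not at all.

The omitted term is classical [2]. It involves the mixed derivative $\phi_{x\omega}$, and reduction methods that compute it converge quadratically [2,3]. So does the method of Seidel and Küfer [4], which differentiates the maximizer and assumes one active index per constraint. Without this information the known rates are much weaker. The exchange method [5] can be merely linear [4]. Quasi-Newton methods are superlinear [3], but the order of the secant method in $n$ variables tends to 1 as $n$ grows [6].

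We determine what can be achieved with the information used in [1]. On an interval, with $C^4$ or smoother data, the best order that holds for all problem sizes is exactly $\tau=1.839\ldots$. Thus a large part of the speed of Newton's method can be recovered with no additional derivatives, but no use of this information gives quadratic convergence in general. For $C^3$ data we find the exact answer for index boxes of every dimension. We know of no earlier lower bound for this class of methods, and of no earlier method in the class with an order above 1 that is independent of the problem size.

Our algorithm combines symmetric rank one secant matrices in the three-point pattern that Potra [7] used for divided differences of operators. Approximating only the unknown part of a Hessian is the idea of structured secant methods [8], and for $d>1$ we use the Nyström formula [9]. The stabilization follows the second scheme of [1].

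Our lower bound uses perturbations that preserve all earlier answers, as in Brent, Winograd and Wolfe [10] and in Colbrook's proof of the Kung–Traub conjecture [11], both for scalar equations. It also uses the unexplored directions of Nemirovsky and Yudin [12]. The new ingredients are the perturbation (5.12), which hides a long history at the cost of one small factor, and an accounting argument that handles arbitrary placement of the iterates.

## 2. Definitions and Main Result.

Let $X\subset\mathbb R^n$ be open and let $\Omega=[-1,1]^d$. We consider

$$\min\{f(x)\mid x\in X,\ \phi^i(x,\omega)\le 0\ \ \forall\omega\in\Omega,\ i=1,\dots,p\}.\tag{2.1}$$

The data are always at least $C^3$. An ordinary constraint $g(x)\le0$ can be entered as $g(x)-|\omega|^2\le 0$.

Let $x^*$ be feasible. A pair $a=(i,\omega^*)$ is *active* if $\phi^i(x^*,\omega^*)=0$. Call a coordinate of $\omega^*$ *free* if it lies in $(-1,1)$. The pair is *nondegenerate* if the Hessian of $\phi^i(x^*,\cdot)$ in the free coordinates is negative definite at $\omega^*$, and its partial derivatives in the other coordinates are nonzero there.

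For such a pair and $x$ near $x^*$, the function $\phi^i(x,\cdot)$ has a unique local maximizer $w_a(x)$ near $\omega^*$. Put $\zeta_a(x)=\phi^i(x,w_a(x))$. The implicit function theorem gives

$$\nabla\zeta_a=\phi^i_x,\qquad \nabla^2\zeta_a=H_a+S_a,\qquad H_a=\phi^i_{xx},\qquad S_a=-\phi^i_{x\omega}(\phi^i_{\omega\omega})^{-1}\phi^i_{\omega x}.\tag{2.2}$$

Here the derivatives are evaluated at $(x,w_a(x))$, and only free coordinates of $\omega$ are used. The matrix $S_a$ is positive semidefinite, of rank at most $d$. For $C^s$ data, $\zeta_a$ is $C^s$ and $H_a,S_a$ are $C^{s-2}$.

**Definition 2.1.** A feasible point $x^*$ is a *regular solution* if

(i) all active pairs are nondegenerate, and hence finite in number;

(ii) the vectors $\nabla\zeta_a(x^*)$ are linearly independent, and $\nabla f(x^*)+\sum_a\mu_a^*\nabla\zeta_a(x^*)=0$ with all $\mu_a^*>0$;

(iii) $\nabla^2f(x^*)+\sum_a\mu_a^*\nabla^2\zeta_a(x^*)$ is positive definite on the orthogonal complement of these vectors. □

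**Example 2.1.** Minimize $y$ subject to

$$\tfrac12x^2+bx\omega-\tfrac12\omega^2-y\le0\qquad\forall\omega\in[-1,1].$$

The origin is a regular solution, and the hypotheses of [1, Theorem 3.1] hold. Near the origin, $\zeta=\frac12(1+b^2)x^2-y$, the multiplier is 1, and $\phi_{xx}=1$. Algorithm 3.1 of [1] uses $H_a$ in place of $\nabla^2\zeta_a$, and therefore produces $x_{k+1}=-b^2x_k$. This is linearly convergent for $0<|b|<1$, and is not locally convergent for $|b|\ge1$. □

**Definition 2.2.** The *frozen data* at $x$ consist of

- $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)$;
- the entire functions $\phi^i(x,\cdot)$;
- $\phi^i_x(x,\omega)$ and $\phi^i_{xx}(x,\omega)$ at every local maximizer $\omega$ of $\phi^i(x,\cdot)$.

A *frozen-index method* is a deterministic rule that chooses $x_k\in X$ from the frozen data at $x_0,\dots,x_{k-1}$. It may depend on $X$, $d$, $p$ and finitely many real parameters, such as a starting point. If it stops, we regard its last point as repeated. □

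No limit is placed on memory or computation, and the rule need not be continuous. Derivatives in $\omega$ alone are available. Derivatives in $x$ at indices that are not local maximizers are excluded, since differencing them would give $\phi_{x\omega}$.

A sequence $x_k\to x^*$ has *R-order at least* $\rho$ if $\liminf_k(-\ln|x_k-x^*|)^{1/k}\ge\rho$. A method *attains* $\rho$ at $x^*$ if this holds for all parameter values in some nonempty open set, which may depend on the problem.

For a smoothness class $\mathcal C$, let $\rho^*(d,\mathcal C)$ be the supremum of those $\rho$ with the following property: for all $n$, $X$ and $p$, some frozen-index method attains $\rho$ at every regular solution of every problem (2.1) of class $\mathcal C$.

Let $\tau$ and $\sigma_d$ be the positive roots of $t^3=t^2+t+1$ and $t^{d+1}=t^d+1$. Thus $\sigma_0=2$, $\sigma_1=1.618\ldots$ and $\sigma_2=1.465\ldots$.

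**Theorem 2.1.**

(a) $\rho^*(1,C^4)=\rho^*(1,C^\infty)=\rho^*(1,\mathrm{analytic})=\tau$.

(b) $\sigma_d\le\rho^*(d,\mathrm{analytic})\le\sigma_{d-1}$ for every $d\ge1$.

(c) $\rho^*(d,C^3)=\sigma_d$ for every $d\ge1$.

The upper bounds remain valid when only convex problems are admitted. □

The proof is completed in Section 5. We shall need a standard estimate for one step. Near a regular solution, let $\mu(x)$ minimize $|\nabla f(x)+\sum_a\mu_a\nabla\zeta_a(x)|$. This function is Lipschitz, and $\mu(x^*)=\mu^*$. Given symmetric matrices $\hat S_a$, put

$$B=\nabla^2f(x)+\sum_a\mu_a(x)\big(H_a(x)+\hat S_a\big),$$

and consider the quadratic program

$$\min_v\Big\{\langle\nabla f(x),v\rangle+\tfrac12\langle v,Bv\rangle\ \Big|\ \zeta_a(x)+\langle\nabla\zeta_a(x),v\rangle=0\ \ \forall a\Big\}.\tag{2.3}$$

**Lemma 2.1.** If $e=|x-x^*|$ and $e'=\max_a\|\hat S_a-S_a(x)\|$ are small enough, then (2.3) has a unique solution $v$, and $|x+v-x^*|\le Ce(e+e')$.

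*Proof.* By (ii), (iii) and continuity, (2.3) is strictly convex on its feasible set, and its Kuhn–Tucker matrix has a bounded inverse. By Taylor's theorem, $(x^*-x,\mu^*)$ satisfies its Kuhn–Tucker equations with residual $O(e(e+e'))$. □

## 3. A Local Algorithm.

We give two rules for estimating $S_a$. Each has an order $\rho$ and a memory $M$. For a parameter $\varepsilon\in(0,1)$, put

$$r_k=\varepsilon^{1+\rho^k}.$$

The rules are applied separately to each maximizer, so we drop the subscript $a$.

**Rule I** ($d=1$, $\rho=\tau$, $M=2$). For two points $x,x'$, let

$$s=x-x',\qquad y=\nabla\zeta(x)-\nabla\zeta(x')-\tfrac12\big(H(x)+H(x')\big)s.$$

Put $R(x,x')=yy^T/\langle y,s\rangle$ if $\langle y,s\rangle>|s|^3$, and $R(x,x')=0$ otherwise. The estimate at $x_k$ is

$$\hat S=R(x_k,x_{k-1})+R(x_k,x_{k-2})-R(x_{k-1},x_{k-2}).\tag{3.1}$$

**Rule II** (any $d$, $\rho=\sigma_d$, $M=d$). Let $U_k$ and $Y_k$ have the columns

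$$\frac{x_j-x_k}{r_j}\quad\text{and}\quad\frac{\nabla\zeta(x_j)-\nabla\zeta(x_k)-H(x_k)(x_j-x_k)}{r_j},\qquad k-d\le j<k.$$

Let $G_k$ be the symmetric part of $U_k^TY_k$. Form $G_k^\dagger$ by inverting the eigenvalues of $G_k$ that exceed $\varepsilon$ and replacing the others by zero. The estimate is $\hat S=Y_kG_k^\dagger Y_k^T$.

**Algorithm 3.1.**

*Parameters.* $\varepsilon\in(0,1)$, and a matrix $U=[u_0,\dots,u_{d-1}]$ with nonzero columns, extended periodically by $u_{k+d}=u_k$.

*Data.* $\bar x\in X$.

*Step 0.* Set $\hat x_0=\dots=\hat x_M=\bar x$ and $k=0$.

*Step 1.* Evaluate the frozen data at $x_k=\hat x_k+r_ku_k$. Select the local maximizers at which $\phi^i\ge-\varepsilon$. Label each by the nearest maximizer of the same constraint that was selected at $x_0$.

*Step 2.* If $k\ge M$, compute each $\hat S_a$ by the chosen rule, solve (2.3) at $x_k$, and set $\hat x_{k+1}=x_k+v$.

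*Step 3.* Increase $k$ by one and return to Step 1. □

Call $U$ *admissible* at $x^*$ if $U^TS_a(x^*)U$ has the same rank as $S_a(x^*)$ for every active pair. These ranks are at most $d$, so the admissible matrices form an open set of full measure.

**Theorem 3.1.** Let $x^*$ be a regular solution and let $U$ be admissible. Assume $C^4$ data for Rule I and $C^3$ data for Rule II. If $\varepsilon$ is small enough and $|\bar x-x^*|\le\varepsilon^{1/2}r_M$, then Algorithm 3.1 is well defined and

$$|\hat x_k-x^*|\le\varepsilon^{1/2}r_k\qquad\text{for all }k.\tag{3.2}$$

Hence $x_k\to x^*$ with R-order at least $\tau$ under Rule I, and at least $\sigma_d$ under Rule II. The threshold for $\varepsilon$ is locally uniform in $U$.

We first prove two lemmas. In both we assume (3.2) up to an index $k\ge M$. Then, as $\varepsilon\to0$ and uniformly in $j\le k$,

$$x_j-x^*=r_j(u_j+o(1)),\qquad r_{j+1}/r_j=o(1).\tag{3.3}$$

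Since $r_j\le\varepsilon^2$, Step 1 selects exactly the points $w_a(x_j)$ and labels them correctly. The constants below do not depend on $k$ or $\varepsilon$, and are locally uniform in $U$.

**Lemma 3.1.** Under Rule I, $\hat S=S(x_k)+O(r_{k-1}r_{k-2})$.

*Proof.* Let $m=(x+x')/2$. Then $y=S(m)s+\eta$, where

$$\eta=\big[\nabla\zeta(x)-\nabla\zeta(x')-\nabla^2\zeta(m)s\big]-\big[\tfrac12(H(x)+H(x'))-H(m)\big]s.$$

Since $\zeta\in C^4$ and $H\in C^2$, expansion about $m$ gives

$$\eta=O(|s|^3),\qquad D_x\eta=O(|s|^2).\tag{3.4}$$

For the second estimate, the derivative of the first bracket is $\nabla^2\zeta(x)-\nabla^2\zeta(m)-\frac12D^3\zeta(m)[s]=O(|s|^2)$. The second bracket is $O(|s|^2)$, and its derivative is $O(|s|)$.

Suppose that $S(x^*)=0$. As $S$ is $C^2$ and semidefinite, $S(x)=O(|x-x^*|^2)$. By (3.3), each pair in (3.1) then has $\langle y,s\rangle=O(|s|^4)$. Thus $\hat S=0$, while $S(x_k)=O(r_k^2)$.

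Suppose that $S(x^*)\ne0$. Then $S$ has rank one near $x^*$, and $\langle u_0,S(x^*)u_0\rangle>0$. Consider pairs near $x^*$ for which the direction of $s$ is close to that of $-u_0$. For these pairs $\langle y,s\rangle\ge c|s|^2$ with $c>0$.

The function $\mathcal R(y,s)=yy^T/\langle y,s\rangle$ is homogeneous of degree zero. On the region in question, its first and second derivatives are therefore $O(|s|^{-1})$ and $O(|s|^{-2})$. Since $S(m)$ has rank one, $\mathcal R(S(m)s,s)=S(m)$. It follows from (3.4) that

$$N(x,x'):=R(x,x')-S(m)=\mathcal R(S(m)s+\eta,s)-\mathcal R(S(m)s,s)$$

satisfies $N=O(|s|^2)$ and $D_xN=O(|s|)$.

By (3.3), these estimates apply to $(x_k,x_{k-1})$, and to $(x,x_{k-2})$ for every $x$ on the segment from $x_k$ to $x_{k-1}$. Hence

$$N(x_k,x_{k-1})+N(x_k,x_{k-2})-N(x_{k-1},x_{k-2})=O(r_{k-1}r_{k-2}).$$

Finally, $x_k$ and the three midpoints are the vertices of a parallelogram with sides $O(r_{k-1})$ and $O(r_{k-2})$. The remaining part of $\hat S-S(x_k)$ is, up to sign, the mixed second difference of $S$ over this parallelogram. It is $O(r_{k-1}r_{k-2})$ because $S\in C^2$. □

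**Lemma 3.2.** Under Rule II, $\hat S=S(x_k)+O(r_{k-d})$.

*Proof.* Write $S^*=S(x^*)$. Taylor's theorem gives $Y_k=S^*U_k+O(r_{k-d})$. By (3.3), $U_k$ is close to a column permutation of $U$. Therefore $G^*=U_k^TS^*U_k$ has the rank of $S^*$, and its nonzero eigenvalues are bounded away from zero.

Now $G_k=G^*+O(r_{k-d})$ and $r_{k-d}\le\varepsilon^2$. The threshold $\varepsilon$ thus separates the two groups of eigenvalues of $G_k$. The resolvent integral around the positive group gives $G_k^\dagger=(G^*)^++O(r_{k-d})$, where $+$ denotes the pseudoinverse.

The matrix $A=(S^*)^{1/2}U_k$ has the same range as $S^*$, and $A(A^TA)^+A^T$ is the projector onto this range. Hence $S^*U_k(G^*)^+U_k^TS^*=S^*$. Since $S(x_k)=S^*+O(r_k)$, the lemma follows. □

*Proof of Theorem 3.1.* Inequality (3.2) holds for $k\le M$ by assumption. The equations defining $\tau$ and $\sigma_d$ give

$$r_kr_{k-1}r_{k-2}=\varepsilon^2r_{k+1}\quad\text{(Rule I)},\qquad r_kr_{k-d}=\varepsilon r_{k+1}\quad\text{(Rule II)}.$$

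In both cases $r_k^2\le\varepsilon r_{k+1}$. If (3.2) holds up to $k\ge M$, Lemmas 2.1, 3.1 and 3.2 give $|\hat x_{k+1}-x^*|\le C\varepsilon r_{k+1}$. For small $\varepsilon$, this is (3.2) at $k+1$. □

*Computational Considerations.* An iteration uses one gradient and one Hessian per active pair, and solves one quadratic program with at most $n$ constraints. The positions of the maximizers serve only to tell them apart. The displacement $r_ku_k$ is needed only to ensure that differences of iterates reveal the range of $S_a$.

## 4. A Stabilized Algorithm.

The parameters need not be known in advance. In this section $X=\mathbb R^n$, and $\{\bar x_m\}$ is generated by any slower method, for instance that of [13]. Let $(\varepsilon_l,U_l)$, $l=1,2,\dots$, list all rational parameter values for Algorithm 3.1.

**Algorithm 4.1.**

*Step 0.* Set $m=1$.

*Step 1.* For $l=1,\dots,m$ in turn, run Algorithm 3.1 from $\bar x_m$ with parameters $(\varepsilon_l,U_l)$. Abandon the run if an operation is undefined, if more than $n$ maximizers are selected, or if one of the following tests fails at some $x_k$ with $k\ge M$:

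$$|\hat x_{k+1}-\hat x_k|\le r_k,\qquad 0\le\mu_a\le1/\varepsilon_l\ \ \forall a,\tag{4.1}$$

$$\Big|\nabla f+\sum_a\mu_a\nabla\zeta_a\Big|+\sum_a|\zeta_a|+\max_{i,\omega}\,\max\{\phi^i,0\}\le r_k^{1/2}.\tag{4.2}$$

*Step 2.* Increase $m$ by one and return to Step 1. □

**Theorem 4.1.** Assume the smoothness required in Theorem 3.1.

(i) A run that is never abandoned converges to a Kuhn–Tucker point of (2.1), with R-order at least $\tau$ under Rule I and at least $\sigma_d$ under Rule II.

(ii) Such a run occurs whenever some accumulation point of $\{\bar x_m\}$ is a regular solution.

*Proof.* (i) By (4.1), the iterates converge to a point $z$, with $|x_k-z|=O(r_k)$. Along a subsequence, the selected maximizers and their multipliers converge. Passing to the limit in (4.2) gives feasibility, complementarity and stationarity at $z$.

(ii) Let $x^*$ be such an accumulation point. Fix $l$ with $U_l$ admissible and $\varepsilon_l$ small. For some $m\ge l$, the point $\bar x_m$ satisfies the hypothesis of Theorem 3.1. Along the resulting run, $|\hat x_{k+1}-\hat x_k|\le2\varepsilon_l^{1/2}r_k$, the multipliers are $\mu^*+O(r_k)$, and the left side of (4.2) is $O(r_k)$. So this run passes every test. It is reached unless an earlier run is never abandoned. □

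## 5. A Bound for All Frozen-Index Methods.

**Theorem 5.1.** Consider one of the following cases:

(a) $d=1$, $\tau<\rho<2$, and analytic data;

(b) $\rho>\sigma_{d-1}$, and analytic data;

(c) $\rho>\sigma_d$, and $C^3$ data.

There exist $n$, $X$, $p$ and $T>0$ with the following property. For every frozen-index method with fixed parameter values, there is a convex problem (2.1) of the stated class whose unique solution $x^*$ is regular and satisfies

$$|x_k-x^*|\ge\tfrac18\exp(-T\rho^k)\qquad\text{for all }k\ge0.$$

We construct the problem while the method runs. After each new iterate is announced, the solution is moved by a perturbation that changes none of the earlier answers.

### The family of problems

In cases (a), (b) and (c) respectively, let

$$\gamma=\rho^{-1}+\rho^{-2}+\rho^{-3},\qquad \gamma=\frac{\rho^{-1}}{1-\rho^{-d}},\qquad \gamma=\rho^{-1}+\rho^{-d-1}.$$

In each case $\gamma<1$. Choose an integer $L\ge d$ such that

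$$\theta:=1-\gamma-3\sum_{m>L}\rho^{-m}>0,$$

and put $\nu=L+d+1$.

There are $d\times\nu$ matrices $C_1,\dots,C_p$ and a number $\kappa>0$ with the following property. Say that $i$ *sees* a subspace $V\subset\mathbb R^\nu$ if $|C_iv|\ge\kappa|v|$ on $V$. Then

$$\text{any }L\text{ subspaces of dimension }d\text{ are seen by a common index }i.\tag{5.1}$$

Indeed, a generic matrix is injective on $L$ given subspaces of dimension $d$, and remains uniformly so on nearby ones. Compactness of the product of Grassmannians gives a finite family. We scale it so that $\sum_i\|C_i\|^2\le1/16$.

Let $q(x)=\frac12|x|^2-\frac12\sum_i|C_ix|^2$. For $x$ in the open unit ball of $\mathbb R^\nu$, put

$$\varphi^i(x,\omega)=q(x)/p+\langle C_ix,\omega\rangle-\tfrac12|\omega|^2+\pi^i(x,\omega).$$

Our problems, in $n=\nu+p$ variables, are

$$\min_{x,y}\Big\{\sum_iy_i\ \Big|\ \varphi^i(x,\omega)-y_i\le0\ \ \forall\omega\in\Omega,\ i=1,\dots,p\Big\}.\tag{5.2}$$

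The dependence on $y$ is known to the method. We therefore follow only the $x$ components of the iterates, and bound their errors from below.

In cases (a) and (b), $\pi^i$ is holomorphic on $\{|x|<2\}\times\{\max_l|\omega_l|<2\}$ and real at real points, and $\|\cdot\|$ is the supremum norm on this complex domain. In case (c), $\|\cdot\|$ is the $C^3$ norm on the product of the closed unit ball and $\Omega$. We require $\|\pi^i\|\le\alpha$, with $\alpha$ small.

Each $\varphi^i$ is then strictly convex in $x$ and strictly concave in $\omega$. Its only local maximizer $w^i(x)$ solves $w=C_ix+\pi^i_\omega(x,w)$, whose right side is a contraction on $|w|\le3/4$. In the analytic cases, the same contraction shows that $w^i$ is holomorphic on $|x|<2$, with $\|w^i\|\le1$.

Let $F(x)=\sum_i\max_\omega\varphi^i(x,\omega)$. When all $\pi^i$ vanish, $F=|x|^2/2$. In general, on the unit ball,

$$\nabla F(0)=O(\alpha),\qquad\nabla^2F=I+O(\alpha),\qquad Dw^i=C_i+O(\alpha).\tag{5.3}$$

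Thus (5.2) has a unique solution, whose $x$ component minimizes $F$. This solution is regular, with all multipliers equal to 1.

We fix $\alpha$ small and then take $T$ large. Constants implied by $O$, $\lesssim$ and $\asymp$ do not depend on $\alpha$, $T$, $k$ or the method. Put $T_k=T\rho^k$ for all integers $k$.

### Stage $k$ of the construction

Initially all $\pi^i$ vanish and $\beta_{-1}=0$. At the start of stage $k$, let $z_k$ be the current minimizer of $F$, and put

$$\varpi_k^i=w^i(z_k),\qquad k_0=\max\{0,k-L\},\qquad t_k=T_k-\beta_{k-1}.$$

The method announces $x_k$. Choose a $d$-dimensional subspace $V_k$ orthogonal to $x_j-z_k$ for $k_0\le j\le k$. For each $i$, choose an affine function $\ell_k^i$ on $\mathbb R^d$, with unit gradient, that vanishes at $w^i(x_j)$ for $\max\{0,k-d+1\}\le j\le k$.

Next choose $v_k\in V_k$ such that $\frac12e^{-t_k}\le|v_k|\le e^{-t_k}$ and

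$$|\ell_k^i(\varpi_k^i+C_iv_k)|\ge2c\,e^{-t_k}\qquad\text{whenever }i\text{ sees }V_k.$$

Each such $i$ excludes a slab of width at most $4ce^{-t_k}/\kappa$ from $V_k$. By comparison of volumes, the choice is possible for a constant $c=c(d,p,\kappa)>0$. The affine function

$$\lambda_k(x)=\langle v_k,x-z_k\rangle/|v_k|$$

has unit gradient and vanishes at $x_{k_0},\dots,x_k$.

For a given $i$, call a function $g(x,\omega)$ *silent at* $j$ if $g$ and $g_x$ vanish at $(x_j,w^i(x_j))$. Below we construct an index $i$ and a function $G$ such that

- $G$ is silent at $j$ for $k_0\le j<k$;
- $G$, $G_x$ and $G_{xx}$ vanish on $\{x_j\}\times\Omega$ for $j<k_0$;
- $G(z_k,\varpi^i_k)\ne0$.

We add to $\pi^i$ the function

$$\Delta_k(x,\omega)=-\frac{G(x,\omega)}{G(z_k,\varpi_k^i)}\,\langle v_k,x-z_k\rangle,\tag{5.4}$$

and return the frozen data of the modified problem at $x_k$.

For every $j<k$, the function $\Delta_k(x_j,\cdot)$ is identically zero. By the product rule, the first two $x$-derivatives of $\Delta_k$ vanish at $(x_j,w^i(x_j))$. Thus no earlier answer changes.

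Also $\Delta_k(z_k,\cdot)$ is identically zero. The maximizers at $z_k$ are therefore unchanged, and the new gradient of $F$ at $z_k$ is exactly $-v_k$. As long as $\|\pi^i\|\le\alpha$, (5.3) gives, for all $i$,

$$z_{k+1}=z_k+v_k+O(\alpha|v_k|),\qquad \varpi_{k+1}^i=\varpi_k^i+C_iv_k+O(\alpha|v_k|).\tag{5.5}$$

We end the stage by defining $h_k$, $\delta_k$ and $\beta_k$ through

$$e^{-h_k}=\max\{e^{-t_k},|x_k-z_{k+1}|\},\qquad\delta_k=t_k-h_k\ge0,$$

$$\beta_k=\min\{\delta_k,T_k/4\}\ \text{ in case (a)},\qquad\beta_k=0\ \text{ otherwise}.$$

The number $\delta_k$ measures how far the method placed $x_k$ outside the region in which the solution was moved. Such a placement can help the method two stages later. The correction $\beta_k$ compensates for this by enlarging the next move.

In all cases $t_{k+1}-t_k\gtrsim T_k$. For large $T$, all moves after stage $j$ together amount to an arbitrarily small multiple of $e^{-t_j}$. Hence (5.5) gives, for all $j<k$,

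$$|x_j-z_k|\ge\lambda_j(z_k)\ge\tfrac18e^{-t_j},\qquad |x_j-z_k|\asymp e^{-h_j},\tag{5.6}$$

$$|\ell_j^i(\varpi_k^i)|\ge c\,e^{-t_j}\qquad\text{if }i\text{ sees }V_j.\tag{5.7}$$

It remains to choose $G$ so that $\Delta_k$ is small. The main step is the following lemma.

**Lemma 5.1.** In cases (a) and (b), at stage $k$ there exist an index $i$ and a function $g$, silent at $k_0,\dots,k-1$, such that

$$\|g\|\lesssim1,\qquad|g(z_k,\varpi_k^i)|\gtrsim\exp(\beta_{k-1}-\gamma T_k).$$

*Proof.* In case (b), use (5.1) to choose $i$ seeing $V_{k_0},\dots,V_{k-1}$. Let $g$ be the product of the functions $\ell_j^i(\omega)$ over $j=k-1,\ k-1-d,\ k-1-2d,\dots$ with $j\ge k_0$. It does not depend on $x$, and it vanishes at all the required maximizers. The estimate follows from (5.7), since $\sum_{m\ge0}T_{k-1-md}=\gamma T_k$.

In case (a), choose $i$ seeing the lines spanned by $x_j-z_k$ for $k_0\le j<k$. Write $w=w^i$, $\omega_j=w(x_j)$, $z=z_k$ and $\varpi=\varpi_k^i$. By (5.3) and (5.6),

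$$|\omega_j-\varpi|\asymp|x_j-z|\asymp e^{-h_j}\qquad(k_0\le j<k).$$

We show by induction on $j=k_0,\dots,k$ that there is a function $g_j$, silent at $k_0,\dots,j-1$, with $\|g_j\|\lesssim1$ and

$$|g_j(z,\varpi)|\gtrsim\exp(\beta_{j-1}-T_{j-1}-T_{j-2}-T_{j-3}).\tag{5.8}$$

There are at most $L$ steps, so the constants stay bounded. The right side equals $\exp(\beta_{j-1}-\gamma T_j)$, which is at least $e^{-t_j}$.

For $j\le k_0+2$, take $g_j=\prod_{k_0\le l<j}(\omega-\omega_l)$. Then (5.8) holds because $0\le\beta_l\le T_l$ and $h_l+\beta_l\le t_l\le T_l$.

Now let $j\ge k_0+3$. For the rest of this proof, *the subscripts $1,2,3$ stand for $j-1,j-2,j-3$*. We call the indices $k_0,\dots,j-3$ *old*.

*Case 1: $h_1+t_1+\beta_1\le T_1+T_2+T_3$.* Take $g_j=(\omega-\omega_1)g_{j-1}$. Its modulus at $(z,\varpi)$ is $\gtrsim e^{-h_1-t_1}$, which gives (5.8).

*Case 2: the opposite inequality holds.* Since $h_1+t_1=2T_1-2\beta_2-\delta_1$, we have

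$$\delta_1+2\beta_2<\beta_1+T_1-T_2-T_3.\tag{5.9}$$

As $\beta_1\le\delta_1$ and $\rho<2$, it follows that

$$2\beta_2<(\rho-1-\rho^{-1})T_2<T_2/2.$$

Hence $\beta_2=\delta_2<T_2/4$. Using (5.9) again, with $t_2\le T_2$ and $\beta_1\le T_1/4$, we get

$$h_1-t_2-\delta_2\ \ge\ T_1-T_2-\delta_1-2\delta_2\ >\ (\rho^{-2}-\tfrac14)T_1.\tag{5.10}$$

Also

$$h_2-t_3\ \ge\ T_2-\beta_3-\delta_2-T_3\ \ge\ \tfrac14(3\rho-5)T_3.\tag{5.11}$$

Both right sides tend to infinity with $T$, uniformly in $j$. In particular $h_1\ge h_2$. By (5.6), $\lambda_2(x_1)$ is within a factor 2 of $\lambda_2(z)$, and both $\lambda_3(x_1)$ and $\lambda_3(x_2)$ are within a factor 2 of $\lambda_3(z)$.

The affine functions

$$b_1=\frac{\lambda_2}{\lambda_2(x_1)},\qquad b_2=\frac{\lambda_3-\lambda_3(x_1)b_1}{\lambda_3(x_2)}$$

therefore have norms $\lesssim e^{t_2}$. They vanish at all old iterates. Moreover $b_1(x_1)=b_2(x_2)=1$ and $b_1(x_2)=b_2(x_1)=0$. Put

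$$\chi_1=w-\omega_1-(\omega_2-\omega_1)b_2,\qquad\chi_2=w-\omega_2-(\omega_1-\omega_2)b_1.$$

These are functions of $x$ alone, and both vanish at $x_1$ and at $x_2$. At an old iterate $x_l$ they equal $\omega_l-\omega_1$ and $\omega_l-\omega_2$. Since $|\omega_1-\omega_2|\lesssim e^{-h_2}$, their norms are $\lesssim e^{\delta_2}$. Define

$$g_j(x,\omega)=e^{-2\delta_2}\,\lambda_3(x)\,\Big[(\omega-\omega_1)(\omega-\omega_2)-\chi_1(x)\chi_2(x)\Big].\tag{5.12}$$

Then $\|g_j\|\lesssim1$. The bracket and its $x$-gradient vanish at $(x_1,\omega_1)$ and at $(x_2,\omega_2)$. At an old point $(x_l,\omega_l)$, both the bracket and $\lambda_3$ vanish. Thus $g_j$ is silent at $k_0,\dots,j-1$.

At $(z,\varpi)$, the first term of the bracket has modulus $\asymp e^{-h_1-h_2}$. The second has modulus $\lesssim e^{2\delta_2-2h_1}$, because $\chi_1$ and $\chi_2$ vanish at $x_1$. The ratio of the second to the first is $\lesssim e^{-(h_1-t_2-\delta_2)}$, which is small by (5.10). Hence $|g_j(z,\varpi)|\gtrsim e^{-E}$, where

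$$E=2\delta_2+t_3+h_1+h_2=T_1+t_2+t_3-\delta_1\le T_1+T_2+T_3-\beta_1.$$

The middle equality uses $t_1=T_1-\delta_2$. This proves (5.8), and $g=g_k$ satisfies the lemma. □

*Proof of Theorem 5.1.* In cases (a) and (b), take $i$ and $g$ from Lemma 5.1 and put

$$G(x,\omega)=g(x,\omega)\prod_{j<k_0}\left(\frac{\langle z_k-x_j,\,x-x_j\rangle}{|z_k-x_j|^2}\right)^3.$$

This function has the required zeros. Each factor of the product equals 1 at $z_k$, and by (5.6) has norm at most $(24e^{T_j})^3$. Since $|v_k|\le\exp(\beta_{k-1}-T_k)$, we obtain

$$\|\Delta_k\|\le C^{k+1}\exp\Big(-T_k+\gamma T_k+3\sum_{j<k-L}T_j\Big)\le C^{k+1}e^{-\theta T_k}.\tag{5.13}$$

In case (c), take $G=1$ for $k=0$. For $k\ge1$, choose $i$ seeing $V_{k-1}$. Let $\psi$ be a fixed smooth function supported in the unit ball, with $\psi(0)=1$, and put

$$G(x,\omega)=\psi\Big(\frac{x-z_k}{r},\frac{\omega-\varpi_k^i}{r}\Big)\,\ell_{k-1}^i(\omega),\qquad r=\tfrac1{16}e^{-T_{k-d-1}}.$$

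The second factor makes $G$ silent at the last $d$ iterates. By (5.6), the first factor vanishes near all earlier iterates. By scaling and (5.7),

$$\|\Delta_k\|\lesssim|v_k|\Big(r^{-2}+r^{-1}|\ell_{k-1}^i(\varpi_k^i)|^{-1}\Big)\lesssim e^{-(1-\gamma)T_k}.$$

So $\|\Delta_k\|\le C^{k+1}e^{-\theta T_k}$ in this case too.

Take $T$ so large that $\sum_kC^{k+1}e^{-\theta T_k}\le\alpha$. By induction, the bound $\|\pi^i\|\le\alpha$ holds at every stage, which justifies the use of (5.3) throughout.

The perturbations converge in norm. The limit is a problem (5.2) of the stated class, whose frozen data at each $x_k$ are those returned to the method. Its minimizer is $\lim z_k$. Passing to the limit in (5.6) and using $t_j\le T_j$ gives the stated bound. □

*Proof of Theorem 2.1.* The lower bounds on $\rho^*$ follow from Theorem 3.1.

For the upper bounds, fix $\rho$ as in Theorem 5.1, and take any method for the resulting $n$, $X$ and $p$. List its rational parameter values so that each occurs infinitely often. Form a single rule that restarts the method with each listed value in turn. Its $m$th run stops at iterate $N_m=m(K_m+1)$, where $K_m$ is the total number of points used in earlier runs.

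Apply Theorem 5.1 to this rule. On the resulting problem, the last error of the $m$th run is at least $\frac18\exp(-T\rho^{K_m+N_m})$. Since $N_m\to\infty$ and $K_m/N_m\to0$, no rational parameter value gives an R-order greater than $\rho$. Every nonempty open set of parameters contains a rational point, so $\rho^*\le\rho$.

Now let $\rho$ decrease to $\tau$, $\sigma_{d-1}$ or $\sigma_d$, as appropriate. The three values in (a) agree because the classes are nested. □

**Remark 5.1.** The construction also bears on the closing suggestion of [1], that second derivatives be dropped altogether. If $\phi^i_{xx}$ is removed from the frozen data, then in (5.4) only the value of $G$ must vanish at the last $L$ points. We may take $g=\lambda_{k-1}$ (with $g=1$ for $k=0$), $\beta_k=0$ and $\gamma=1/\rho$, for any $\rho>1$. Superlinear convergence remains possible [3], but no order above 1 holds for all problem sizes.

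## 6. Conclusion.

For semi-infinite programs on an interval with $C^4$ or smoother data, derivatives taken at frozen maximizers support order $1.839\ldots$ at regular solutions, and no higher order uniformly in the size of the problem. The order is attained by adding three rank one matrices per active maximizer to the Hessian of [1]. With only $C^3$ data, as assumed in [1], the exact value is the golden ratio, and for a $d$-dimensional index box it is $\sigma_d$. In this sense the cost of omitting mixed derivatives is set by the dimension of the index set.

The results assume exact local maximizers and deterministic methods. The hard problems have many active constraints, so a larger order may be possible for a fixed number of variables or for a single active index. For analytic data and $d\ge2$, we have located the optimal order only within $[\sigma_d,\sigma_{d-1}]$.
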